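# A short proof of two fast approximation theorems for monotone nonsubmodular functions

Claude

*Autonomous unpublished manuscript*

**Abstract**
Liu and Hu (2022) stated two fast approximation theorems for a normalized monotone set function with generic submodularity ratio $\gamma$ on $n$ elements. One gives the ratio $1-e^{-\gamma}-\epsilon$ under a cardinality constraint, and the other gives $\gamma^2(1-\frac1e)^2-O(\epsilon)$ under a matroid constraint. We derive both from one deterministic lazy greedy algorithm and one invariant. For $0<\epsilon\le1$ and a matroid of rank $r\ge 1$, the algorithm makes $O(\frac n\epsilon\log(r+1))$ value queries and has ratio $\frac{\gamma}{1+\gamma+2\epsilon}$. Under a cardinality constraint it has ratio $\frac{1-e^{-\gamma}}{1+2\epsilon}$. The proof is self-contained and uses no continuous relaxation, sampling, rounding or threshold cutoff.

**Keywords** Nonsubmodular function · Cardinality constraint · Matroid constraint · Lazy greedy algorithm

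## 1 Introduction

Let $N$ be a set of $n$ elements. Throughout, $f:2^N\to\mathbb R$ is *normalized*, meaning $f(\emptyset)=0$, and *monotone*, meaning $f(S)\le f(T)$ for $S\subseteq T$. It is accessed through a value oracle. We write $S+x$ for $S\cup\{x\}$ and $f_S(x)=f(S+x)-f(S)$ for the marginal gain of $x$. If marginal gains never grow as $S$ grows, $f$ is *submodular*.

Fast greedy methods save queries by reusing old marginal gains. For a submodular function an old gain bounds the present one, but in general it does not. We show that the old gains are nevertheless enough to prove both theorems of Liu and Hu (2022) in a few lines.

### 1.1 Cardinality constraint

For submodular $f$, Nemhauser et al. (1978) obtained the ratio $1-\frac1e$ with the greedy algorithm. Minoux (1978) made it lazy by storing gains and recomputing only the largest. Badanidiyuru and Vondrák (2014) reached $1-\frac1e-\epsilon$ with $O(\frac n\epsilon\log\frac n\epsilon)$ queries by using decreasing thresholds.

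Lazy algorithms that accept an element whose gain is close to its stored value appear in Wei et al. (2014), Cohen (2016) and Ene and Nguyen (2017). The last two limit the number of queries by discarding elements whose gains have become too small. Our algorithm is a variant of these.

### 1.2 Matroid constraint

For submodular $f$ and a general matroid, the greedy algorithm has ratio $\frac12$ (Fisher et al. 1978), and continuous greedy with rounding has ratio $1-\frac1e$ (Calinescu et al. 2011). Ene and Nguyen (2018) speed up the continuous method by maintaining a base of maximum weight with respect to stored gains. Such a base also appears in our analysis.

We study the following problems, where $1\le k\le n$ and $(N,\mathcal I)$ is a matroid of rank $r\ge1$:

$$\textbf{Problem (1)}:\ \max\{f(S):|S|\le k\},\qquad \textbf{Problem (2)}:\ \max\{f(S):S\in\mathcal I\}.$$

In either problem, $O$ denotes an optimal solution.

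### 1.3 Submodularity ratio

The *generic submodularity ratio* $\gamma$, or diminishing-return ratio, limits the growth of a marginal gain to a factor $1/\gamma$ (Lehmann et al. 2006; Kuhnle et al. 2018; Nong et al. 2020).

For Problem (1), Kuhnle et al. (2018) analyzed the threshold algorithm with a loss of two submodularity parameters in the exponent. Nguyen and Thai (2022), working with partition matroids, removed one of them by comparing an old gain directly with the gains at all later sets. Lemma 1 below uses their idea. Lu and Yang (2024) treat threshold algorithms for cardinality and $p$-system constraints. If a guarantee in expectation suffices, random sampling gives $1-e^{-\gamma}-\epsilon$ with $O(n\log\frac1\epsilon)$ queries (Mirzasoleiman et al. 2015; Khanna et al. 2017).

For Problem (2), the greedy algorithm has ratio $\frac{\gamma}{1+\gamma}$ (Gatmiry and Gomez-Rodriguez 2018; Nong et al. 2020). Liu and Hu (2022) use continuous greedy with contention resolution. The better ratio $1-e^{-\gamma}-\epsilon$ is attained by more elaborate exchange algorithms (Lu et al. 2022; Fu et al. 2026).

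**Table 1** Bounds stated by Liu and Hu (2022) and bounds proved here

| Constraint | Source | Approximation ratio | Value queries |
|---|---|---|---|
| Cardinality | Liu and Hu | $1-e^{-\gamma}-\epsilon$ | $O(\frac n\epsilon\log\frac n\epsilon)$ |
| Cardinality | Theorem 1 | $\frac{1-e^{-\gamma}}{1+2\epsilon}$ | $O(\frac n\epsilon\log(k+1))$ |
| Matroid | Liu and Hu | $\gamma^2(1-\frac1e)^2-O(\epsilon)$ | $O(\frac{rn}{\epsilon^4}\log^2\frac n\epsilon)$ |
| Matroid | Theorem 2 | $\frac{\gamma}{1+\gamma+2\epsilon}$ | $O(\frac n\epsilon\log(r+1))$ |

### 1.4 Our result

Both theorems concern Algorithm 1, which is deterministic and does not need to know $\gamma$.

**Theorem 1** *Let $f$ be normalized and monotone with generic submodularity ratio $\gamma$, and let $0<\epsilon\le1$. For Problem (1), Algorithm 1 makes at most $2n+\frac{2n}{\epsilon}\ln(k+1)$ value queries and returns a feasible set $S$ with*
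$$f(S)\ge\frac{1-e^{-\gamma}}{1+2\epsilon}\,f(O).$$

**Theorem 2** *Let $f$ be normalized and monotone with generic submodularity ratio $\gamma$, and let $0<\epsilon\le1$. For Problem (2), Algorithm 1 makes at most $2n+\frac{2n}{\epsilon}\ln(r+1)$ value queries and returns a feasible set $S$ with*
$$f(S)\ge\frac{\gamma}{1+\gamma+2\epsilon}\,f(O).$$

These imply the theorems of Liu and Hu in full. Theorem 1 with $\epsilon/2$ in place of $\epsilon$ gives a ratio of at least $1-e^{-\gamma}-\epsilon$ within their query bound. Theorem 2 with $\epsilon=\frac14$ uses $O(n\log(r+1))$ queries and gives the ratio
$$\frac{\gamma}{\gamma+3/2}\ \ge\ \frac25\,\gamma\ \ge\ \gamma^2\Big(1-\frac1e\Big)^2,$$
since $(1-\frac1e)^2<0.4$. We prove their statements and do not analyze their algorithms. As printed, those multiply the threshold by $(1-\epsilon)/\gamma$, which does not lower it when $\gamma\le1-\epsilon$.

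The shortest earlier deterministic route that we know to both statements takes two algorithms. The first is threshold greedy for Problem (1), which can stop at its cutoff with an incomplete solution, so that the resulting loss needs its own estimate. The second is plain greedy for Problem (2). It already implies the matroid statement, because it makes at most $rn$ queries and $\frac\gamma{1+\gamma}\ge\frac\gamma2$.

We replace both by a single loop. The device is an additive term in the acceptance test, so that no element is discarded for having a small gain and the output is always a base. The ratio $\gamma$ is then used in one telescoping sum, and the matroid argument reduces to the greedy theorem for *linear* weights. Relative-plus-additive errors occur in the analysis of Badanidiyuru and Vondrák (2014), and Kuhnle (2021) compares gains with $f(S)/k$, but we have not seen this test used in lazy greedy.

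Our contribution is the joint proof, not the leading constants. Taken alone, the matroid part is about as long as the proof for plain greedy, although it gives a nearly linear query bound.

## 2 Preliminary

**Definition 1** (Generic submodularity ratio) This is the largest $\gamma\in[0,1]$ such that $f_A(x)\ge\gamma f_B(x)$ for all $A\subseteq B\subseteq N$ and $x\in N\setminus B$.

**Definition 2** (Matroid) Let $\mathcal I$ be a nonempty family of subsets of $N$, closed under taking subsets. Its members are called *independent*. An element $x$ is *addable* to $S$ if $x\notin S$ and $S+x\in\mathcal I$. The pair $(N,\mathcal I)$ is a *matroid* if, whenever $S,T\in\mathcal I$ and $|S|<|T|$, some element of $T$ is addable to $S$. The *rank* $r$ is the largest size of an independent set, and an independent set of that size is a *base*.

Problem (1) is the case $\mathcal I=\{S:|S|\le k\}$ of Problem (2), with $r=k$. For $p:N\to\mathbb R$ we write $p(A)=\sum_{x\in A}p(x)$.

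**Lemma 1** *Let $S\subseteq N$. Suppose that for each $x\notin S$ we have $p(x)=f_A(x)$ for some $A\subseteq S$, which may depend on $x$. Then*
$$\gamma\big(f(O)-f(S)\big)\le p(O\setminus S).\tag{1}$$

*Proof* Write $O\setminus S=\{o_1,\dots,o_m\}$ and $T_j=S\cup\{o_1,\dots,o_j\}$. Since $S\subseteq T_{j-1}$, Definition 1 gives $p(o_j)\ge\gamma\big(f(T_j)-f(T_{j-1})\big)$. Sum over $j$ and use $f(T_m)\ge f(O)$. ∎

## 3 Cardinality constraint

We state the algorithm for an arbitrary matroid, since Section 4 uses it unchanged. Each element carries a *price*, which is a marginal gain computed earlier.

---

**Algorithm 1** Lazy Greedy with Tolerance

**Input:** $f$, a matroid $(N,\mathcal I)$ of rank $r\ge1$, and $\epsilon\in(0,1]$.
**Output:** A base $S$.

1. Set $S\leftarrow\emptyset$, and $p(x)\leftarrow f(\{x\})$ for every $x\in N$.
2. While $|S|<r$, take an element $x$ of largest price among those addable to $S$.
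   - If $p(x)\le(1+\epsilon)f_S(x)+\epsilon f(S)/r$, *accept* $x$: set $S\leftarrow S+x$.
   - Otherwise, *reprice* $x$: set $p(x)\leftarrow f_S(x)$.
3. Return $S$.

---

An addable element exists whenever $|S|<r$. Prices are nonnegative, never increase, and do not change after acceptance. Every price is a marginal gain with respect to a subset of the current $S$, so **inequality (1) holds at every moment of the run**.

**Claim 1** *For any matroid of rank $r\ge1$, Algorithm 1 stops after at most $2n+\frac{2n}\epsilon\ln(r+1)$ value queries.*

*Proof* Step 1 makes $n$ queries. Each iteration makes one more, since $f(S)$ can be stored. At most $r\le n$ iterations accept, so it remains to count repricings.

Let $d$ be the price of the first element examined. That price is exact, so the element is accepted and $f(S)\ge d$ from then on. Every element examined later is also addable to $\emptyset$, so its initial price is at most $d$. When $x$ is repriced, the failed test gives
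$$p(x)+\frac dr>(1+\epsilon)\Big(f_S(x)+\frac dr\Big),$$
and $f_S(x)\ge0$ becomes the new price. Hence $m\ge1$ repricings of $x$ imply $d+\frac dr>(1+\epsilon)^m\frac dr$. This forces $d>0$ and $m<\log_{1+\epsilon}(r+1)\le\frac2\epsilon\ln(r+1)$. ∎

Let $s_1,\dots,s_r$ be the accepted elements in order. Put $S_i=\{s_1,\dots,s_i\}$ and
$$\eta_i=\epsilon\big(f(S_i)-f(S_{i-1})+f(S_{i-1})/r\big)\ge0.$$
For any matroid, the acceptance test and monotonicity give
$$p(s_i)\le f(S_i)-f(S_{i-1})+\eta_i,\qquad \sum_{i=1}^r\eta_i\le2\epsilon f(S_r).\tag{2}$$

*Proof of Theorem 1* Claim 1 with $r=k$ bounds the number of queries. Put $\Delta_i=f(O)-f(S_i)$. Just before $s_i$ is accepted, every element outside $S_{i-1}$ is addable and therefore has price at most $p(s_i)$. So (1) gives $\gamma\Delta_{i-1}\le k\,p(s_i)$, and (2) gives
$$\Delta_i\le\Delta_{i-1}-p(s_i)+\eta_i\le\Big(1-\frac\gamma k\Big)\Delta_{i-1}+\eta_i.$$
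This is the recurrence of Nemhauser et al. (1978) with an error term. Since $0\le1-\frac\gamma k\le1$, iterating it yields
$$f(O)-f(S_k)\le\Big(1-\frac\gamma k\Big)^kf(O)+\sum_{i=1}^k\eta_i\le e^{-\gamma}f(O)+2\epsilon f(S_k).$$
Rearranging proves the theorem. ∎

## 4 Matroid constraint

In this section $S=S_r$ is the output and $p$ denotes the final prices. The key observation is that $S$ is a greedy solution for the linear weights $p$. The next claim is therefore the classical theorem of Rado (1957) and Edmonds (1971), whose proof we include.

**Claim 2** $p(O)\le p(S)$.

*Proof* List $O$ as $o_1,\dots,o_m$ with $p(o_1)\ge\dots\ge p(o_m)$, where $m\le r$. For $i\le m$, the independent set $\{o_1,\dots,o_i\}$ is larger than $S_{i-1}$, so some $o_j$ with $j\le i$ is addable to $S_{i-1}$. When $s_i$ was accepted, its price was at least that of $o_j$. Afterwards the former stayed fixed and the latter did not rise. Thus $p(s_i)\ge p(o_j)\ge p(o_i)$. Sum over $i\le m$ and recall that prices are nonnegative. ∎

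*Proof of Theorem 2* Claim 1 bounds the number of queries. Applying (1) at the end of the run, then Claim 2, and then (2) summed over $i$, we get
$$\gamma\big(f(O)-f(S)\big)\ \le\ p(O)\ \le\ p(S)\ \le\ (1+2\epsilon)f(S).$$
Rearranging proves the theorem. ∎

## References

Badanidiyuru A, Vondrák J (2014) Fast algorithms for maximizing submodular functions. SODA 1497–1514

Calinescu G, Chekuri C, Pál M, Vondrák J (2011) Maximizing a monotone submodular function subject to a matroid constraint. SIAM J Comput 40(6):1740–1766

Cohen E (2016) Greedy maximization framework for graph-based influence functions. arXiv:1608.04036

Edmonds J (1971) Matroids and the greedy algorithm. Math Program 1:127–136

Ene A, Nguyen HL (2017) A nearly-linear time algorithm for submodular maximization with a knapsack constraint. arXiv:1709.09767

Ene A, Nguyen HL (2018) Towards nearly-linear time algorithms for submodular maximization with a matroid constraint. arXiv:1811.07464

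Fisher ML, Nemhauser GL, Wolsey LA (1978) An analysis of approximations for maximizing submodular set functions II. Math Program Stud 8:73–87

Fu S, Qiao Y, Tao D, Wan Z, Zhang Q (2026) Poisson exchange beyond submodularity: effective approximation algorithms for offline and online subset selection over matroids. arXiv:2609.24569

Gatmiry K, Gomez-Rodriguez M (2018) Non-submodular function maximization subject to a matroid constraint, with applications. arXiv:1811.07863

Khanna R, Elenberg ER, Dimakis AG, Negahban S, Ghosh J (2017) Scalable greedy feature selection via weak submodularity. AISTATS

Kuhnle A (2021) Quick streaming algorithms for maximization of monotone submodular functions in linear time. AISTATS

Kuhnle A, Smith JD, Crawford VG, Thai MT (2018) Fast maximization of non-submodular, monotonic functions on the integer lattice. ICML; arXiv:1805.06990

Lehmann B, Lehmann D, Nisan N (2006) Combinatorial auctions with decreasing marginal utilities. Games Econ Behav 55(2):270–296

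Liu B, Hu M (2022) Fast algorithms for maximizing monotone nonsubmodular functions. J Comb Optim 43:1655–1670

Lu C, Yang W (2024) Fast deterministic algorithms for non-submodular maximization with strong performance guarantees. J Glob Optim

Lu C, Yang W, Yang R, Gao S (2022) Maximizing a non-decreasing non-submodular function subject to various types of constraints. J Glob Optim

Minoux M (1978) Accelerated greedy algorithms for maximizing submodular set functions. Optimization Techniques, Springer, 234–243

Mirzasoleiman B, Badanidiyuru A, Karbasi A, Vondrák J, Krause A (2015) Lazier than lazy greedy. AAAI 1812–1818

Nemhauser GL, Wolsey LA, Fisher ML (1978) An analysis of approximations for maximizing submodular set functions I. Math Program 14(1):265–294

Nguyen LN, Thai MT (2022) Efficient algorithms for monotone non-submodular maximization with partition matroid constraint. arXiv:2204.13832

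Nong Q, Sun T, Gong S, Fang Q, Du D, Shao X (2020) Maximize a monotone function with a generic submodularity ratio. Theor Comput Sci. https://doi.org/10.1016/j.tcs.2020.05.018

Rado R (1957) Note on independence functions. Proc London Math Soc (3) 7:300–320

Wei K, Iyer R, Bilmes J (2014) Fast multi-stage submodular maximization. ICML 1494–1502
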